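# AUTOMATIC SEPARABLE REDUCTION BY RICH FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable reductions valid at all points of a subspace have been proved one property at a time. We give a general reason for them. Suppose a quantity is computed in each separable subspace of a Banach space, in a Borel way, from the norm and countably many Lipschitz data. If it is of the first Baire class on each such subspace, then on a rich family of subspaces the resulting functions are restrictions of one function. The second Baire class does not suffice. For any Borel quantity defined in all separable spaces we prove an alternative. Either it is reducible by rich families in all spaces, or there is a space of density $\aleph_1$ in which no separable subspace reduces both this quantity and the continuity of a certain function. We recover the reduction theorem of Fabian and Ioffe without a primal characterization. We also show that, for mappings into a separable ordered Banach space, Fréchet subdifferentiability is always separably reducible exactly when that space is positively complemented in its bidual.

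*Key words and phrases.* Separable reduction, rich family, zero–one law, first Baire class, Fréchet subdifferential.

## 1. Prologue/two examples

Let $X$ be a real Banach space and let $\mathcal S(X)$ be the family of its closed separable subspaces. A directional derivative, a slope, or the truth value of "$f$ is subdifferentiable at $x$" can be computed either in $X$ or inside some $Y\in\mathcal S(X)$. Denote the results by $u_X(x)$ and $u_Y(x)$. A separable reduction provides many subspaces $Y$ such that
$$u_Y(x)=u_X(x)\quad\text{for all }x\in Y. \tag{1.1}$$
The following meaning of "many" comes from [Borwein-Moors00].

**Definition 1.1.** A family $\mathcal R\subset\mathcal S(X)$ is *rich* if it is cofinal in $\mathcal S(X)$ and contains $\overline{\bigcup Y_n}$ for every increasing sequence $(Y_n)$ of its members. A statement holds for *almost all* $Y$ if it holds throughout some rich family.

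Countable intersections of rich families are rich [Borwein-Moors00]. We use this without further mention.

Call $u$ *pointwise determined* if, for each fixed $x$, we have $u_Y(x)=u_X(x)$ for almost all $Y$. This is often evident, because it suffices to put countably many witnesses into $Y$. The difficulty in (1.1) is that one family must serve all points.

For Fréchet subdifferentials, Fabian and Ioffe overcame this by translating the property into a formula free of dual vectors. They obtained a cofinal family in [Fabian-Ioffe13] and, by a further argument, a rich one in [Fabian-Ioffe15]. Other tools include the structure theory of Asplund spaces [Cúth-Fabian15], a scheme covering Lipschitz constants and slopes [Fabian-Ioffe-Revalski22], and elementary submodels [Cúth12]. Submodels and rich families are compared in [Cúth-Kalenda14] and [Cúth18]. With each tool, the passage from a countable set to all points of its closure depends on the particular property. Two examples show what can go wrong.

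**Example 1.2.** Let $X=\ell_1(\omega_1)$, and let $u_Y$ be the characteristic function of the set of points where the norm of $Y$ is Gâteaux differentiable. Then $u_X=0$, and one direction witnesses this at any given point. By Mazur's theorem, $u_Y$ is the characteristic function of a dense $G_\delta$ set for each $Y\in\mathcal S(X)$. Thus $u$ is pointwise determined, explicit, and of the second Baire class, but (1.1) never holds.

**Example 1.3.** Let $X=\ell_2(\omega_1)$. The subspaces $Y=\ell_2([0,\alpha))$, with $\alpha$ a countable limit ordinal, form a rich family. Choose a vector of full support in each such $Y$, and let $u_Y$ be the characteristic function of this one point. Every $u_Y$ is upper semicontinuous. For fixed $x$ we have $u_Y(x)=0$ for almost all $Y$. Yet no $u_Y$ vanishes identically.

The first example is too discontinuous, and the second depends on arbitrary choices. We prove that there is no third obstacle. The word "Borel" below is made precise in Definition 2.3.

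- A Borel, pointwise determined quantity that is of the first Baire class on separable subspaces satisfies (1.1) for almost all $Y$. A companion statement for closures of analytic properties needs no continuity assumption (Theorem 4.1).
- Let a Borel quantity be defined and pointwise determined in all spaces. Suppose that in every space of density $\aleph_1$, and for every function $g$, just one separable subspace reduces both the quantity and the continuity of $g$. Then the quantity is reducible by rich families in all spaces (Theorem 4.2). Thus compatibility with other reductions, the advantage of rich families stressed in [Fabian-Ioffe15], also implies their existence.

Pointwise determination has to be checked separately, and it can fail. Theorem 4.5 says exactly when it holds for Fréchet subgradients with values in a separable space ordered by a pointed closed convex cone.

Several ingredients are borrowed. The equivalence of rich families with closing-off arguments is due to Cúth [Cúth18]; we include a short proof. Proposition 2.4 is a Banach space version of the zero–one law for countable approximations of discrete structures [Kueker77], [Vaught74]. The construction in Proposition 3.1 follows the method of [Keisler70] and [Barwise-Kaufmann-Makkai78], in the ultrapower form used in [Farah-Larson06]. Theorem 4.5 uses the matrix of [Ulam30]. For the related use of vector-valued means to construct projections from a bidual, see [Kania17].

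## 2. Representation of rich families by sequences

Products carry the maximum norm, $B(a,r)$ is an open ball, and $a^\frown b$ denotes concatenation.

A *rule* $\sigma$ assigns a non-empty countable set $\sigma(a)\subset X$ to every finite sequence $a$ in $X$, including the empty one. A set $D\subset X$ is *$\sigma$-closed* if it is countable and $\sigma(a)\subset D$ for every finite sequence $a$ in $D$. Every countable set lies in a smallest $\sigma$-closed set.

**Lemma 2.1.** *(a) Given a rule $\sigma$, almost every $Y$ is the closure of a $\sigma$-closed set.*

*(b) Given a rich family $\mathcal R$, there is a rule $\sigma$ such that the closure of every $\sigma$-closed set belongs to $\mathcal R$.*

*Proof.* (a) Let $N_j$ be a maximal $2^{-j}$-separated subset of $X$, and put $N=\bigcup N_j$. For $x\in X$ choose $\nu_j(x)\in N_j$ within $2^{-j}$ of $x$. If some point of $N_j$ is at distance less than $2^{-j-1}$ from $x$, it is unique, and we choose it.

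Enlarge $\sigma$ so that $\sigma$-closed sets are $\mathbb Q$-linear and invariant under every $\nu_j$. For such a set $D$, the set $D\cap N$ is dense in $\overline D$ and equals $\overline D\cap N$.

The family of all these closures is cofinal. For a member $Y=\overline D$, let $D_Y$ be the smallest $\sigma$-closed set containing $Y\cap N$. Then $D_Y\subset D$, so $\overline{D_Y}=Y$. Moreover, $D_Y$ increases with $Y$. If members $Y_n$ increase, then $\bigcup D_{Y_n}$ is $\sigma$-closed and has closure $\overline{\bigcup Y_n}$. The family is therefore rich.

(b) By induction on the size of a finite set $F\subset X$, choose $Y_F\in\mathcal R$ containing $F$ and every $Y_G$ with $G\subsetneq F$. Let $\sigma(a)$ be a countable dense subset of $Y_F$, where $F$ is the set of entries of $a$. If $D=\{d_0,d_1,\dots\}$ is $\sigma$-closed, then $\overline D=\overline{\bigcup_nY_{\{d_0,\dots,d_n\}}}\in\mathcal R$. $\square$

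**Lemma 2.2.** *Let a rich family $\mathcal R_a$ be given for every $a\in X^k$. Then almost every $Y$ has a countable dense subset $D$ such that $Y\in\mathcal R_a$ for all $a\in D^k$.*

*Proof.* Take rules $\sigma_a$ from Lemma 2.1(b), and a rule $\sigma$ with $\sigma(a^\frown b)=\sigma_a(b)$ for $a\in X^k$. A $\sigma$-closed set $D$ is $\sigma_a$-closed for every $a\in D^k$. Apply Lemma 2.1(a). $\square$

A *structure* is a Banach space $X$ with a finite or countable list of functions $\varphi_n:X^{k_n}\to\mathbb R$, each 1-Lipschitz in every variable. The first function is the norm. The list $(k_n)$ is the *type* of the structure. Closed subspaces become structures by restriction.

This covers the usual data. A non-empty set $G\subset X^k$, for instance a graph, is recorded by its distance function. A Lipschitz mapping $S:X\to X$ is recorded by a multiple of $\|Sx-y\|$. By Lemma 2.1(a), almost every $Y$ satisfies
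$$S(Y)\subset Y,\qquad \operatorname{dist}(\cdot,G)=\operatorname{dist}(\cdot,G\cap Y^k)\ \text{ on }Y^k. \tag{2.1}$$

For a sequence $d\in X^{\mathbb N}$, let $[d]$ be its closed linear span. Let $\operatorname{code}(d)\in\mathbb R^{\mathbb N}$ list, in a fixed order, the values of all $\varphi_n$ at all tuples of rational linear combinations of the $d_i$.

The codes arising from all structures of a given type form a closed set, described by the seminorm and Lipschitz conditions. If $d$ and $d'$ have the same code, then $d_i\mapsto d_i'$ extends to a linear isometry of $[d]$ onto $[d']$ preserving every $\varphi_n$.

**Definition 2.3.** Let $X$ be a structure, $\mathcal R$ a rich family, and $k\ge0$.

A system of sets $P_Y\subset Y^k$, $Y\in\mathcal R$, is *analytic* if there is an analytic set $B\subset\mathbb R^{\mathbb N}$ such that
$$x\in P_{[d]}\iff\operatorname{code}(x^\frown d)\in B$$
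whenever $[d]\in\mathcal R$ and $x\in[d]^k$.

A system of functions $u_Y:Y^k\to[-\infty,\infty]$, $Y\in\mathcal R$, is *Borel* if there is a Borel function $\beta$ on $\mathbb R^{\mathbb N}$ such that, for the same $d$ and $x$,
$$u_{[d]}(x)=\beta(\operatorname{code}(x^\frown d)).$$
If $u_Y$ is defined for all separable structures of a given type, and one $\beta$ serves for all of them, we call $u$ a *Borel invariant*.

In practice these conditions are read off from a definition. Limits, suprema and infima over countable dense sets give Borel systems. The existence of an object subject to Borel conditions gives an analytic system, provided the object is specified by countably many reals. Points, sequences, functionals, and continuous mappings between separable spaces are such objects.

**Proposition 2.4 (zero–one law).** *Let $(P_Y)_{Y\in\mathcal R}$ be analytic and let $A\subset X^k$ be Borel. Then either $P_Y\cap A\ne\emptyset$ for almost all $Y$, or $P_Y\cap A=\emptyset$ for almost all $Y$.*

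*Proof.* The set $A$ lies in the $\sigma$-algebra generated by countably many non-empty closed sets. Add their distance functions to the structure. The system remains analytic.

The conditions $x\in A$ and $x\in[d]^k$ are now Borel conditions on $\operatorname{code}(x^\frown d)$. Take the codes in $B$ satisfying them, and project onto the coordinates involving only $d$. We get an analytic set $B'$. Since equal codes determine isometries preserving the data,
$$P_{[d]}\cap A\ne\emptyset\iff\operatorname{code}(d)\in B'\qquad\text{whenever }[d]\in\mathcal R .$$

Give $X$ the *discrete* topology and $X^{\mathbb N}$ the product topology, which is completely metrizable. Write $\langle a\rangle$ for the set of sequences beginning with $a$. The code map is continuous. Hence the preimage of $B'$ results from the Suslin operation on closed sets, and so has the Baire property [Kechris95, §29].

Take $\sigma$ for $\mathcal R$ from Lemma 2.1(b), and enumerate each of its values. For fixed $m,i_1,\dots,i_n$, the sequences $d$ containing the $m$-th element of $\sigma(d_{i_1},\dots,d_{i_n})$ form a dense open set. Thus $\{d:[d]\in\mathcal R\}$ is residual.

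Split this set into $H_0$ and $H_1$ according as $P_{[d]}\cap A$ is empty or not. Both parts have the Baire property and are invariant under permutations of coordinates. If neither were meagre, they would be residual in some $\langle a\rangle$ and $\langle b\rangle$ respectively. This is impossible, because a permutation of coordinates maps $\langle a^\frown b\rangle$ onto $\langle b^\frown a\rangle$. So one part, say $H_i$, contains the intersection of a sequence of dense open sets $G_n$.

For each finite sequence $a$ and each $n$, choose an extension $a^{(n)}$ with $\langle a^{(n)}\rangle\subset G_n$. Let $\tau(a)$ consist of $0$ and the rational span of the entries of all $a^{(n)}$. A $\tau$-closed set $D$ has an enumeration in $\bigcap G_n$: at stage $n$, append the $n$-th element of $D$ and then pass to the chosen extension for $G_n$. Hence $\overline D=[d]$ for some $d\in H_i$. Lemma 2.1(a) finishes the proof. $\square$

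Let $(u_Y)$ be Borel and let $x\in X^k$. Apply the proposition with $A=\{x\}$ to the systems $\{u_Y<q\}$, $q\in\mathbb Q$. We obtain a unique value $\widehat u(x)$ such that
$$u_Y(x)=\widehat u(x)\quad\text{for almost all }Y. \tag{2.2}$$
We say that $Y$ *reduces* $u$ if $u_Y=\widehat u$ on all of $Y^k$. For a pointwise determined quantity, $\widehat u=u_X$, and this is (1.1).

## 3. Chains associated with a failure of reduction

A *filtration* of $X$ is a strictly increasing family $(Y_\alpha)_{\alpha<\omega_1}$ in $\mathcal S(X)$, with union $X$, such that $Y_\lambda=\overline{\bigcup_{\alpha<\lambda}Y_\alpha}$ at limit ordinals. A filtration is a rich family, and it forces $X$ to have density $\aleph_1$.

**Proposition 3.1.** *Let $u$ be a Borel invariant. Suppose that, in some structure $X$, the subspaces reducing $u$ contain no rich family. Then some structure $X'$ of the same type has a filtration none of whose members reduces $u$.*

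*Proof.* We may assume that $u$ and $\beta$ take values in $[0,1]$. Let $\mathcal B$ consist of the countable $\mathbb Q$-subspaces $D\subset X$ whose closures do not reduce $u$. Call $\mathcal A\subset\mathcal B$ *large* if it contains a $\sigma$-closed set for every rule $\sigma$. By Lemma 2.1(a), $\mathcal B$ is large. Every large $\mathcal A$ has the following properties.

1. Each function $\mathcal A\to\mathbb N$ is constant on a large subset.
2. For each rule $\sigma$, the $\sigma$-closed members of $\mathcal A$ form a large set.
3. Each function $h$ on $\mathcal A$ with $h(D)\in D$ is constant on a large subset.

The first two follow by taking unions of rules. For the third, suppose that for every $x$ the set $h^{-1}(x)$ contains no $\sigma_x$-closed member. Take a rule with $\sigma(x^\frown a)=\sigma_x(a)$. A $\sigma$-closed $D\in\mathcal A$ is then $\sigma_{h(D)}$-closed, a contradiction.

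*Models.* Let $\theta$ be a sufficiently large regular cardinal, and let $H(\theta)$ be the collection of sets of hereditary cardinality less than $\theta$. Take a countable elementary submodel $M_0$ of $(H(\theta),\in)$ containing the structure $X$ and the objects $\beta,\widehat u,\mathcal B$.

By a *model* we mean a countable elementary extension $M$ of $M_0$ with no new natural numbers. It need not be well founded. Its reals and sequences of reals can be identified with actual ones. Let $X^M$ be the set of elements that $M$ regards as points of $X$. This is a countable normed $\mathbb Q$-space carrying the functions $\varphi_n$, so its completion is a separable structure.

Every model computes $\beta$ correctly. Indeed, the graph of $\beta$ is the projection of a closed set $C\subset\mathbb R^{\mathbb N}\times[0,1]\times\mathbb N^{\mathbb N}$, and we can take $C\in M_0$. If $M$ satisfies $\beta(z)=t$, it has a $w$ for which it satisfies $(z,t,w)\in C$. This says that the triple avoids a fixed countable list of basic rational boxes, and so it is actually true.

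*One extension.* We claim that every model $M$ has an elementary extension $M^+$, again a model, containing an element $D_M$ with the following properties:

- the members of $D_M$ in $M^+$ are exactly the points of $X^M$;
- in $M^+$, the set $D_M$ belongs to $\mathcal B$ and is $\sigma$-closed for every rule $\sigma$ of $M$.

Properties 1–3 hold in $M$, and $M$ is countable. We can therefore choose a decreasing sequence of sets $\mathcal A_n\in M$, large in the sense of $M$, meeting these countably many requirements:

- each function $\mathcal B\to\mathbb N$ of $M$ is constant on some $\mathcal A_n$;
- for each rule $\sigma$ of $M$, some $\mathcal A_n$ consists of $\sigma$-closed sets;
- for each function $h$ of $M$ with domain $\mathcal B$, there is an $\mathcal A_n$ on which either $h$ is constant or $h(D)\notin D$ throughout.

By the first requirement, the $\mathcal A_n$ generate an ultrafilter on the subsets of $\mathcal B$ in $M$. Let $M^+$ be the ultrapower formed from the functions of $M$ with domain $\mathcal B$. Łoś's theorem applies, because in $H(\theta)$ witnesses indexed by $\mathcal B$ can be chosen by a function. Thus the constant functions embed $M$ elementarily. The first requirement also shows that no natural numbers are added.

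Let $D_M$ be the class of the identity function. It belongs to $\mathcal B$ in $M^+$. By the second requirement it is closed under the rules of $M$; in particular, it contains every point of $X^M$. By the third it has no other members. This proves the claim.

Now $M^+$ contains an enumeration of $D_M$, and it computes codes and $\beta$ correctly. Hence, for each tuple $x$ of $M^+$ lying in the closure of $D_M$,
$$\text{the value of }u_{\overline{D_M}}(x)\text{ computed in }M^+\text{ is the actual value }u_{\overline{X^M}}(x). \tag{3.1}$$

*Iteration.* Put $M_{\alpha+1}=M_\alpha^+$ for $\alpha<\omega_1$, taking unions at limit ordinals. Let $X'$ be the completion of $\bigcup_\alpha X^{M_\alpha}$, and let $Y_\alpha$ be the closure of $X^{M_\alpha}$. These subspaces form an increasing continuous chain with union $X'$.

Fix $\alpha$. Since $D_{M_\alpha}\in\mathcal B$ in $M_{\alpha+1}$, that model contains a tuple $x\in Y_\alpha^k$ and reals $s\ne t$ for which it satisfies
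$$u_{\overline{D_{M_\alpha}}}(x)=s,\qquad \widehat u(x)=t .$$
By (3.1), $u_{Y_\alpha}(x)=s$.

By (2.2), Lemma 2.1(b) and elementarity, $M_{\alpha+1}$ has a rule $\sigma$ for which it satisfies: the closure of every $\sigma$-closed set $D$ is a subspace containing the entries of $x$, and $u_{\overline D}(x)=t$. This statement persists in all later models. For $\gamma>\alpha$, the set $D_{M_\gamma}$ is $\sigma$-closed in $M_{\gamma+1}$. So (3.1) gives
$$u_{Y_\gamma}(x)=t\qquad(\alpha<\gamma<\omega_1).$$
It follows that the chain is strictly increasing, and that the value (2.2) at $x$ in the structure $X'$ is $t$. Since $s\ne t$, the subspace $Y_\alpha$ does not reduce $u$. $\square$

We say that $Y$ *reduces the continuity* of $g:X\to\mathbb R$ if $g$ is continuous at every $x\in Y$ at which $g|_Y$ is continuous. Almost every $Y$ does so [Fabian-Ioffe15, Section 1]. This simple requirement can confine $Y$ to a prescribed filtration.

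**Proposition 3.2.** *Given a filtration $(Y_\alpha)$ of $X$, there is $g:X\to\{0,1\}$ such that every $Y\in\mathcal S(X)$ reducing the continuity of $g$ is one of the $Y_\alpha$.*

*Proof.* Let $U$ be the open unit ball. For $j\ge1$, take a maximal $2^{-j}$-separated subset $N_j$ of $\{x:2^{-j}\le\|x\|<1\}$, and put $N=\bigcup N_j$. Then $N$ is dense in $U$. By Baire's theorem, so is $U\setminus N$.

For $e\in N$, choose $\alpha(e)$ with $e\in Y_{\alpha(e)}$. Choose also vectors $v_m(e)\in N$, $m\in\mathbb N$, whose closed span contains $Y_{\alpha(e)}$. Enumerate the pairs $(j,m)$ and take rapidly increasing numbers $t_{jm}>0$. We can arrange that the points $t_{jm}e$, indexed by the triples $(j,m,e)$ with $e\in N_j$, have norms and mutual distances at least $4$. Let $g$ be the characteristic function of
$$N\cup\{t_{jm}e+n^{-1}v_m(e):\ j,n\ge1,\ m\in\mathbb N,\ e\in N_j\}.$$

Suppose that $Y$ reduces the continuity of $g$. Since $g$ is discontinuous everywhere in $U$, the countable set $N\cap Y$ is dense in $U\cap Y$.

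If $e\in N_j\cap Y$, then $g$ is discontinuous at $t_{jm}e\in Y$. Its restriction to $Y$ can be discontinuous there only if $v_m(e)\in Y$. Thus $Y_{\alpha(e)}\subset Y$ for every $e\in N\cap Y$. Consequently $Y=\overline{\bigcup_{e\in N\cap Y}Y_{\alpha(e)}}$, which belongs to the filtration. $\square$

## 4. Main results

Recall that a function is of the *first Baire class* if it is a pointwise limit of a sequence of continuous functions. Semicontinuous functions on metric spaces are of this class.

**Theorem 4.1.** *Let $X$ be any structure.*

*(a) For every analytic system $(P_Y)$ there is a closed set $F\subset X^k$ such that $\overline{P_Y}=F\cap Y^k$ for almost all $Y$.*

*(b) Let $(u_Y)$ be a Borel system such that $u_Y$ is of the first Baire class for almost all $Y$. Then almost every $Y$ reduces $u$. In particular, if $u$ is pointwise determined, then (1.1) holds on a rich family.*

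*Proof.* (a) Put $\rho_Y(a)=\min\{1,\operatorname{dist}(a,P_Y)\}$ for $a\in X^k$. Apply Proposition 2.4 to the balls $B(a,r)$ with rational $r$. It gives a number $\rho(a)$ and a rich family $\mathcal R_a$ on which $\rho_Y(a)=\rho(a)$.

Since $\mathcal R_a\cap\mathcal R_b\neq\emptyset$, the function $\rho$ is 1-Lipschitz. By Lemma 2.2, for almost every $Y$ the functions $\rho_Y$ and $\rho$ agree on a dense subset of $Y^k$, and hence on $Y^k$. Take $F=\rho^{-1}(0)$.

(b) We may assume that the values lie in $[0,1]$. Fix $\varepsilon>0$. We claim that, for every non-empty closed $F\subset X^k$, there are an open ball $B$ meeting $F$ and a number $q$ such that
$$|u_Y-q|\le\varepsilon\ \text{ on }B\cap F\cap Y^k\qquad\text{for almost all }Y. \tag{4.1}$$

Suppose not. Let $a\in X^k$, and let $r>0$ and $q$ be rational, with $B(a,r)\cap F\ne\emptyset$. The system $\{|u_Y-q|>\varepsilon\}$ is analytic. By Proposition 2.4, for almost all $Y$,
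$$|u_Y-q|>\varepsilon\ \text{ somewhere in }B(a,r)\cap F\cap Y^k. \tag{4.2}$$
Lemma 2.2 now provides a subspace $Y$ with a dense subset $D$ such that (4.2) holds for all these triples $(a,r,q)$ with $a\in D^k$. We can also require that $F\cap Y^k\ne\emptyset$ and that $u_Y$ be of the first class.

By Baire's theorem, the restriction of $u_Y$ to $F\cap Y^k$ has a point of continuity $x$. Take a rational $q$ close to $u_Y(x)$, and a small ball $B(a,r)\ni x$ with $a\in D^k$ and $r$ rational. This contradicts (4.2), and the claim follows.

Define closed sets by transfinite induction, starting from $F_0=X^k$. If $F_\alpha\ne\emptyset$, choose $B_\alpha$, $q_\alpha$ and a rich family $\mathcal R_\alpha$ realizing (4.1) for $F_\alpha$, and put $F_{\alpha+1}=F_\alpha\setminus B_\alpha$. Take intersections at limit ordinals. The process ends with the empty set, so the sets $F_\alpha\cap B_\alpha$ partition $X^k$. By (2.2),
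$$|\widehat u-q_\alpha|\le\varepsilon\quad\text{on }F_\alpha\cap B_\alpha .$$

For given $a$ and $r$, at most one $\alpha$ satisfies
$$B(a,r)\subset B_\alpha\quad\text{and}\quad B(a,r)\cap F_\alpha\ne\emptyset, \tag{4.3}$$
because $B_\alpha$ misses all later sets $F_\gamma$. Let $\mathcal R_a$ be the intersection of the countably many families $\mathcal R_\alpha$ arising in this way from rational $r$. If there are none, put $\mathcal R_a=\mathcal S(X)$.

Take $Y$ and $D$ as in Lemma 2.2 for these families, and let $x\in Y^k$. Find $\alpha$ with $x\in F_\alpha\cap B_\alpha$. Then find $a\in D^k$ and a rational $r$ with $x\in B(a,r)\subset B_\alpha$. Condition (4.3) holds, so $Y\in\mathcal R_\alpha$. Therefore $|u_Y(x)-\widehat u(x)|\le2\varepsilon$.

Thus $|u_Y-\widehat u|\le2\varepsilon$ throughout $Y^k$ for almost all $Y$. Intersect the resulting families over $\varepsilon=1/n$. $\square$

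Examples 1.2 and 1.3 show that the second Baire class is not enough in (b), and that the Borel assumption cannot be omitted. Of course, the conclusion passes to any function of countably many systems satisfying (b). For arbitrary Borel invariants we have the following result.

**Theorem 4.2.** *For a Borel invariant $u$, the following are equivalent.*

*(i) In every structure of the given type, almost every separable subspace reduces $u$.*

*(ii) For every such structure $X$ of density $\aleph_1$ and every $g:X\to\{0,1\}$, at least one $Y\in\mathcal S(X)$ reduces both $u$ and the continuity of $g$.*

*Proof.* If (i) holds, intersect two rich families. If (i) fails, take the filtration from Proposition 3.1 and then the function $g$ from Proposition 3.2. Every separable subspace reducing the continuity of $g$ belongs to the filtration, and so does not reduce $u$. $\square$

**Remark 4.3.** Within one space, a cofinal family of reducing subspaces does not guarantee a rich one. Equip $\ell_2(\omega_1)$ with the distance to $\{(e_\gamma,e_\delta):\gamma\le\delta\}$. On $Y=\ell_2([0,\alpha))$, $\alpha>0$, put $u_Y(x)=1$ if $\operatorname{supp}x\subset[0,\gamma]$ for some $\gamma<\alpha$, and $u_Y(x)=0$ otherwise. The quantifiers range over the countably many basis vectors in $Y$, so the system is Borel by the Lusin–Novikov theorem [Kechris95, §18]. Here $\widehat u=1$, and $Y$ reduces $u$ exactly when $\alpha$ is a successor. The reducing subspaces are cofinal, but almost no subspace is reducing.

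We turn to Fréchet subdifferentials. The next statement is the main theorem of [Fabian-Ioffe15]. We derive it directly from the definition of $\partial_F$.

**Corollary 4.4 (Fabian–Ioffe).** *Let $f:X\to(-\infty,\infty]$ be proper, and let $A_i:X_i\to X$, $1\le i\le m$, be bounded linear operators between Banach spaces. Let $c,\rho_i\ge0$ and $\varepsilon_i>0$. There is a rich family of products $Y\times Y_1\times\dots\times Y_m$, with $A_iY_i\subset Y$, having this property. If $x\in Y$ and some $y^*\in\partial_F(f|_Y)(x)$ satisfies*
$$\|y^*\|\le c,\qquad \big|\|(A_i|_{Y_i})^*y^*\|-\rho_i\big|<\varepsilon_i\quad(1\le i\le m),$$
*then some $x^*\in\partial_Ff(x)$ satisfies $\|x^*\|\le c$ and $\big|\|A_i^*x^*\|-\rho_i\big|<\varepsilon_i$ for all $i$.*

*Proof.* Make $E=X\times X_1\times\dots\times X_m\times\mathbb R$ a structure by recording the coordinate projections, the operators $A_i$, the last coordinate, and the graph $G$ of $f$. Almost every subspace of $E$ satisfies (2.1) for these data and has the form $Z=Y\times Y_1\times\dots\times Y_m\times\mathbb R$.

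Consider rational parameters $s=((a_i),(b_i),\delta_1,\dots,\delta_n)$ with $\delta_j>0$. Let $P_Z^s$ consist of the points $(x,v_1,\dots,v_m,t)\in Z$ for which there is $y^*\in Y^*$ such that
$$\|y^*\|\le c,\qquad \|(A_i|_{Y_i})^*y^*\|\le b_i,\qquad \langle y^*,A_iv_i\rangle\ge a_i \tag{4.4}$$
and
$$f(y)\ge t+\langle y^*,y-x\rangle-\tfrac1j\|y-x\|\quad\text{if }y\in Y,\ \|y-x\|<\delta_j,\ j\le n. \tag{4.5}$$

These systems are analytic. Indeed, $y^*$ is specified by its values on a dense sequence. Also, (4.5) is a closed condition on $(y,f(y))$, so it need only be checked along some dense sequence $(z_l)$ in $\overline{G\cap Z}$. Such a sequence is recognized by the identity $\operatorname{dist}(\cdot,G)=\inf_l\|\cdot-z_l\|$ on a dense subset of $Z$.

Theorem 4.1(a) gives closed sets $F^s$ and one rich family $\mathcal R$ of such subspaces on which $\overline{P^s_Z}=F^s\cap Z$ for all $s$. We show that $\mathcal R$, with the last factor removed, has the required property.

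Let $Z\in\mathcal R$, and let $x,y^*$ be as in the statement. Choose $v_i\in Y_i$ of norm at most $1$, and rationals $a_i>\rho_i-\varepsilon_i$ and $b_i<\rho_i+\varepsilon_i$, satisfying (4.4). Choose rationals $\delta_j$ so that (4.5) holds for all $n$ with $t=f(x)$. Denote the corresponding parameters by $s_n$. The point $z=(x,v_1,\dots,v_m,f(x))$ belongs to every $F^{s_n}$.

Hence, for each $Z'\in\mathcal R$ containing $Z$ and each $n$, there is a point of $P^{s_n}_{Z'}$ within $1/n$ of $z$. Choose a functional witnessing its membership. Take an ultrafilter on the directed set of pairs $(Z',n)$ that contains all tails. The chosen functionals have norm at most $c$, and each vector of $X$ eventually lies in their domains. They therefore have a pointwise limit $x^*\in X^*$.

Passing to the limit in (4.5) gives $x^*\in\partial_Ff(x)$. Passing to the limit in (4.4) gives $\|x^*\|\le c$ and $a_i\le\|A_i^*x^*\|\le b_i$. $\square$

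The only special property of subgradients used here was the existence of that limit. We finish by showing that such a compactness property is also necessary.

Let $W$ be a Banach space and $Q\subset W$ a closed convex cone with $Q\cap(-Q)=\{0\}$. Let $Q^{**}$ be its weak\* closure in $W^{**}$. Given $A\subset X$ and $f:A\to W$, call a bounded linear operator $T:X\to W$ a *subgradient* of $f$ at $x\in A$ if
$$\operatorname{dist}\big(f(y)-f(x)-T(y-x),\,Q\big)=o(\|y-x\|)\quad\text{as }y\to x,\ y\in A .$$
For $W=\mathbb R$ and $Q=[0,\infty)$ this is a Fréchet subgradient. For $Q=\{0\}$ it is a Fréchet derivative relative to $A$.

**Theorem 4.5.** *Let $W$ be separable and let $Q$ be as above. The following are equivalent.*

*(i) For all $X$, $A$ and $f$, almost every $Y$ has this property: whenever $f|_{A\cap Y}$ has a subgradient at a point $x\in A\cap Y$, so does $f$.*

*(ii) For all $X$, $A$, $f$ and $x\in A$: if $f|_{A\cap Y}$ has a subgradient at $x$ for every $Y\in\mathcal S(X)$ containing $x$, then so does $f$.*

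*(iii) There is a bounded linear projection $\Pi$ of $W^{**}$ onto $W$ with $\Pi(Q^{**})\subset Q$.*

*Proof.* (iii)$\Rightarrow$(i). We may assume $A\ne\emptyset$. In $X\times W$, record the coordinate projections, the graph of $f$, the cone $Q$, and the points of a dense sequence in $W$. Almost all subspaces satisfy (2.1) and have the form $Y\times W$.

For positive rational parameters $s=(c,\delta_1,\dots,\delta_n)$, let $P^s_{Y\times W}$ consist of the pairs $(x,w)$ for which some operator $T:Y\to W$ of norm at most $c$ satisfies
$$\operatorname{dist}\big(f(y)-w-T(y-x),Q\big)\le\tfrac1j\|y-x\|\quad\text{if }y\in A\cap Y,\ \|y-x\|<\delta_j,\ j\le n .$$
These systems are analytic for the same reasons as before. Take a rich family on which Theorem 4.1(a) holds for all of them.

Suppose $Y\times W$ belongs to this family and $f|_{A\cap Y}$ has a subgradient at $x$. Then there are $c$ and $(\delta_j)$ such that $(x,f(x))\in P_{Y\times W}^{(c,\delta_1,\dots,\delta_n)}$ for all $n$. Choose witnesses on all larger members of the family, as in Corollary 4.4, and take their pointwise weak\* limit $T:X\to W^{**}$. The sets $Q^{**}+rB_{W^{**}}$ are weak\* closed. Hence
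$$f(y)-f(x)-T(y-x)\in Q^{**}+\tfrac2j\|y-x\|B_{W^{**}}$$
for $y\in A$ with $0<\|y-x\|<\delta_j$. Thus $\Pi T$ is a subgradient.

(i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). Let $X\supset W$ be a Banach space with a convex cone $K$ such that $K\cap W=Q$. Call an operator into $W$ *positive* if it maps the points of $K$ in its domain into $Q$. We first prove:

(E) If every $Y\in\mathcal S(X)$ containing $W$ has a bounded positive projection onto $W$, then so does $X$.

Put $A=W\cup(-K)$. Define $f(w)=w$ on $W$ and $f=0$ on $A\setminus W$. The given projections provide subgradients at $0$ for all separable restrictions of $f$. By (ii), $f$ has a subgradient $T$ at $0$. Positive homogeneity gives $f(h)-Th\in Q$ for every $h\in A$. Since $Q\cap(-Q)=\{0\}$, the operator $T$ fixes $W$. It also maps $K$ into $Q$. This proves (E).

We shall apply (E) twice. For a given $Y$, let $D$ denote a countable dense $\mathbb Q$-subspace of $Y$ such that $D\cap W$ is dense in $W$ and $D\cap K$ is dense in $Y\cap K$. It suffices to find a bounded additive map $D\to W$ fixing $D\cap W$ and sending $D\cap K$ into $Q$.

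*First application.* Let $X$ be the quotient of $\ell_\infty(\omega_1,W)$ by the countably supported functions. Identify $W$ with the constants, and let $K$ consist of the classes of $Q$-valued functions. Choose representatives for the elements of $D$. Evaluation at a sufficiently large countable ordinal is additive and contractive, fixes $D\cap W$, and is positive: these are countably many conditions, each failing at only countably many ordinals. So (E) gives a bounded positive projection $T:X\to W$.

For each $\gamma<\omega_1$ choose an injection $e_\gamma:[0,\gamma)\to\mathbb N$. For $\alpha<\omega_1$ define $J_\alpha:\ell_\infty(\mathbb N,W)\to X$ by sending $(w_n)$ to the class of $(w_{e_\gamma(\alpha)})_{\gamma>\alpha}$.

Let $v^{(n)}$ be the sequence with $v$ in position $n$ and zero elsewhere. For fixed $v$ and $n$, the elements $J_\alpha v^{(n)}$ have pairwise disjoint supports. Therefore
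$$\sum_{\alpha<\omega_1}\big|\langle w^*,TJ_\alpha v^{(n)}\rangle\big|\le\|w^*\|\,\|T\|\,\|v\|\qquad(w^*\in W^*).$$
Let $v$ run through a countable dense set and $w^*$ through a countable separating set. Only countably many $\alpha$ give any non-zero term. Choose another $\alpha$, and put $L=TJ_\alpha$. This bounded operator annihilates null sequences, sends each constant sequence to its value, and sends bounded $Q$-valued sequences into $Q$.

*Second application.* Let $X=W^{**}$ and $K=Q^{**}$. For $y\in D$ define a convex set
$$C_y=\begin{cases}\{y\},&y\in W,\\ Q\cap\|y\|B_W,&y\in K\setminus W,\\ \|y\|B_W,&\text{otherwise.}\end{cases}$$
Then $y$ belongs to the weak\* closure of $C_y$. In the last case this is Goldstine's theorem. In the middle case it follows from the bipolar theorem, since the polar of $Q\cap B_W$ is $Q^\circ+B_{W^*}$.

Enumerate $D\times D$ as $(y_i,y_i')$. As $S$ ranges over $\prod_{y\in D}C_y$, the vectors
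$$\big(S(y_i+y_i')-S(y_i)-S(y_i')\big)_{i=1}^n$$
form a convex subset of $W^n$ whose weak closure contains $0$. Its norm closure therefore contains $0$. Choose $S_n$ for which this vector has norm less than $1/n$.

The map $y\mapsto L\big((S_n(y))_n\big)$ is additive and bounded. It fixes $D\cap W$ and sends $D\cap K$ into $Q$. Now (E) gives $\Pi$. $\square$

**Corollary 4.6.** *For a separable Banach lattice $W$ with its positive cone, statements (i) and (ii) hold if and only if $W$ contains no isomorphic copy of $c_0$. In particular, they hold for $L_1[0,1]$ and fail for $C[0,1]$.*

*Proof.* A Banach lattice with no copy of $c_0$ is a projection band in its bidual [Lindenstrauss-Tzafriri79, Theorem 1.c.4], which gives (iii). A copy of $c_0$ in $W$ is complemented, by Sobczyk's theorem. Condition (iii) would then make $c_0$ complemented in $\ell_\infty$, contrary to Phillips's theorem. $\square$
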